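# Finite Closure and Fisher–KPP Fronts for the Periodic $M_t/M_t/1$ Queue with Balking, Catastrophes, Server Failures and Repairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $M_t/M_t/1$ queue with balking, catastrophes, server failures and repairs. The intensities are bounded and periodic, and the catastrophe rates $\gamma_n(t)$ depend on the queue length $n$. We ask when the probability that the server is under repair is governed, for all initial conditions, by finitely many differential equations. For rates nondecreasing in $n$ there is a sharp threshold. Rates with this property and with a prescribed nonzero spread $\delta(t)=\lim_n\gamma_n(t)-\gamma_0(t)$ exist if and only if the mean of $\delta$ exceeds the exact rate of convergence of the queue without catastrophes. Above the threshold two equations suffice. The rates are then built from a front of a Fisher–KPP equation, and the failures and repairs are exactly those of a three-state Markov chain. For the stable $M/M/1$ queue with constant rates the threshold holds without monotonicity, whereas with balking it can fail. Perturbation bounds and examples are also given.

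## 1. Introduction

The basic reliability characteristic of a queue with an unreliable server is the probability $r(t)$ that the server is under repair at time $t$. In a communication node whose risk of a crash grows with the number of waiting packets, this probability is one coordinate of an infinite Kolmogorov system. It is natural to ask whether it can be computed exactly without solving the whole system.

We study this question for the model of Zeifman, Satin, Kovalev and Ammar [1]. Their second approach to convergence bounds splits into two cases. If the catastrophe rate does not depend on the queue length, then $r(t)$ satisfies one scalar equation. Otherwise they have no closed form for it. We ask for which rates $\gamma_n(t)$ *some* finite system of differential equations, linear or not, governs $r(t)$.

The answer involves the rate of convergence. Suppose that the intensities are bounded and periodic, and that service and admission above the balking threshold have positive mean intensities. Let $\chi$ be the exact rate of convergence of the means of the queue without catastrophes. Consider catastrophe rates that are nondecreasing in $n$ and have a nonzero spread $\delta(t)$. If the mean of $\delta$ is at most $\chi$, no finite system exists. If it is larger than $\chi$, two equations suffice for suitable rates with exactly this spread, and we describe all such rates. Thus a stable infinite queue with load-dependent failures can imitate a three-state reliability model exactly, but only if the dependence on the load is strong enough.

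For constant intensities and a catastrophe rate independent of the queue length, the model was solved by Krishna Kumar et al. [2] and, with balking, by Tarabia [3]. Di Crescenzo et al. [4] treated a nonstationary double-ended queue with failures and repairs. For state-dependent catastrophe rates, bounds on the rate of convergence were obtained in [1, 5].

The closest exact results concern passage times. Karlin and McGregor [6] showed that the upward passage time of a homogeneous birth and death process started at zero is a sum of independent exponential variables, one for each level. Diaconis and Miclo [7] and Swart [8] explained this by intertwining in the sense of Rogers and Pitman [9]. Our reduction is an intertwining in the same direction as Swart's. In those papers, however, both chains have the same finite number of states, while here an infinite nonstationary chain is reduced to three states. That state-dependent killing can share its survival function with a quite different mechanism is also known in demography [10]. To our knowledge, the threshold and the Fisher–KPP description obtained below are new.

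Section 2 describes the model and defines the number of equations needed for $r(t)$. Section 3 deals with the rate $\chi$. Section 4 contains the main theorem and the results on rates that are not increasing. Perturbation bounds are given in Section 5 and examples in Section 6.

## 2. Model Description and Basic Notions

The process $X(t)$ has the states $0,1,2,\dots$, which count the customers, and the repair state $R$. Fix a balking threshold $k\ge1$ and put
$$\lambda_n(t)=\lambda(t)\ \ (n<k),\qquad \lambda_n(t)=\lambda(t)\beta(t)\ \ (n\ge k),\qquad \mu_0(t)=0,\qquad \mu_n(t)=\mu(t)\ \ (n\ge1),$$
where $0\le\beta\le1$. From $n$ the process jumps to $n+1$, $n-1$ and $R$ with intensities $\lambda_n$, $\mu_n$ and $\gamma_n$. From $R$ it jumps to $0$ with intensity $\eta$. We call the sequence $\{\gamma_n(t)\}$ the *profile*. The forward Kolmogorov system is
$$r'=-\eta r+\sum_{n\ge0}\gamma_np_n,\qquad p_n'=\lambda_{n-1}p_{n-1}-(\lambda_n+\mu_n+\gamma_n)p_n+\mu_{n+1}p_{n+1}+\eta r\,1_{\{n=0\}},\tag{2.1}$$
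with $p_{-1}=0$. We write it as $\mathbf p'=A(t)\mathbf p$ in $l_1$, where $\mathbf p=(r,p_0,p_1,\dots)^T$.

**Standing assumptions.** All intensities are measurable and uniformly bounded, and $L$ is an upper bound for $\lambda+\mu$. The functions $\lambda,\mu,\beta,\gamma_n$ are 1-periodic, while $\eta$ need not be. A bar denotes the mean over a period, and we assume $\overline{\lambda\beta}>0$ and $\bar\mu>0$. Equations hold coordinatewise for almost all $t$. The letter $C$ denotes various constants.

Let $Y(t)$ be the queue without catastrophes. Its generator is
$$(Gf)_n=\lambda_n(f_{n+1}-f_n)+\mu_n(f_{n-1}-f_n).$$
We write $\mathsf P_n$ and $\mathsf E_n$ when $Y(0)=n$. Two standard facts will be used.

**(M)** Two copies of a birth and death process with bounded rates, run independently until they meet and together afterwards, stay ordered. In particular, its backward equation preserves monotonicity in $n$.

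**(R)** Let $\overline{\lambda\beta}\le\bar\mu$. Then for every $s$ the chain $Y(s+j)$, $j=0,1,\dots$, is irreducible and recurrent. Indeed, above $k$ the queue is a random walk with nonpositive mean increment per period, so it keeps returning to $[0,k]$. After each return it stays still for a unit of time with probability at least $e^{-L}$. It follows that $Y$ spends infinitely many whole periods in each state. Hence
$$\int_0^\infty q_{Y(t)}(t)\,dt=\infty\quad\text{a.s.}\tag{2.2}$$
for any periodic $q_n(t)\ge0$ with $\bar q_n>0$ for some $n$.

We say that $r$ *closes with $m$ equations* if there are a system $y'=\Phi(t,y)$ in $\mathbb R^m$ and a function $\Psi(t,y)$ with the following property: for every initial distribution $\mathbf p(0)$, some solution $y$ satisfies $r(t)=\Psi(t,y(t))$ for all $t\ge0$. Here $\Phi$ and $\Psi$ are measurable in $t$, and on bounded sets they are bounded and Lipschitz in $y$. The least such $m$ is the *order* of the profile. If there is none, the order is infinite.

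Put $\Gamma(t)=\operatorname{diag}(\gamma_n(t))$, and let $T(s,t)$ be the Cauchy operator in $l_\infty$ of the backward equation
$$-f'=(G-\Gamma)f,\qquad f(s)=T(s,t)f(t).\tag{2.3}$$
It is invertible because the coefficients are bounded. The vector $S(s,t)=T(s,t)\mathbf 1$ consists of the probabilities of no failure on $[s,t]$:
$$S_n(s,t)=\mathsf E\Big[\exp\Big(-\int_s^t\gamma_{Y(u)}(u)\,du\Big)\,\Big|\,Y(s)=n\Big].$$
Let $V(s)$ be the linear span of the vectors $S(s,t)$, $t\ge s$. The next lemma is a rank criterion of a familiar kind, compare [11].

**Lemma 1.** *The order of the profile equals $\dim V(0)$. If it is finite, then $V(s)=T(s,t)V(t)$ for all $s\le t$.*

**Proof.** We have $T(s,t)V(t)\subset V(s)$ and $V(s+1)=V(s)$. So if $\dim V(0)=m<\infty$, all the spaces have dimension $m$ and the inclusion is an equality. Choose solutions $f^1,\dots,f^m$ of (2.3) that form a basis of $V(t)$ for every $t$, and write $\mathbf 1=\sum_ic_i(t)f^i(t)$. The variables $y_i=\sum_nf^i_np_n$ satisfy
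$$y_i'=\eta f_0^i\,r,\qquad r=1-\sum_ic_iy_i .$$
Thus $r$ closes with $m$ equations.

Conversely, let $\dim V(0)>m$. Then some $m+1$ of the functions $t\mapsto S_n(0,t)$ are linearly independent. Let $r^R$ and $r^n$ correspond to $X(0)=R$ and $X(0)=n$. Decomposition by the last repair gives
$$1-r(t)=\sum_np_n(0)S_n(0,t)+\int_0^t\eta(s)r(s)S_0(s,t)\,ds .$$
Hence one linear operator maps each $r^R-r^n$ to $S_n(0,\cdot)$, so $m+1$ of these differences are linearly independent. For suitable times $t_0,\dots,t_m$, the points $(r(t_0),\dots,r(t_m))$ obtained from all initial distributions therefore contain a nondegenerate simplex in $\mathbb R^{m+1}$. Closure with $m$ equations would place this simplex in a locally Lipschitz image of a subset of $\mathbb R^m$, which has measure zero. ∎

In particular, the order does not depend on $\eta$, and it does not change when the same function of $t$ is added to all $\gamma_n$. By (2.3), the order is one exactly when $\gamma_n$ does not depend on $n$. In that case $r'=-\eta r+\gamma_0(1-r)$. If the order is finite, equivalence of norms gives $N_0$ and $C$ such that
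$$\sup_n|f_n|\le C\max_{n\le N_0}|f_n|,\qquad f\in V(0).\tag{2.4}$$

## 3. Bounds on the rate of convergence

Define the rate of convergence of the queue without catastrophes by
$$\chi=-\lim_{j\to\infty}\frac1j\log\big(\mathsf E_1Y(j)-\mathsf E_0Y(j)\big).$$
We study it by the usual passage to differences [12]. If $g_n=f_{n+1}-f_n$, then $(Gf)_{n+1}-(Gf)_n=(Bg)_n$, where
$$(Bg)_n=\lambda_{n+1}g_{n+1}-(\lambda_n+\mu)g_n+\mu_ng_{n-1}.$$
The matrix $B$ generates a birth and death process $Z$ with killing, and there is no killing in the states $n\ge k$. Let $K$ be the transition matrix of $Z$ over $[0,1]$. All its entries are positive, and
$$(K^j)_{ni}=\mathsf P_n(Y(j)\le i)-\mathsf P_{n+1}(Y(j)\le i),\qquad (K^j\mathbf 1)_0=\mathsf E_1Y(j)-\mathsf E_0Y(j).\tag{3.1}$$

**Lemma 2.** *The limit $\chi$ exists, it is positive exactly when $\overline{\lambda\beta}<\bar\mu$, and*
$$\Big(\sqrt{\bar\mu}-\sqrt{\bar\lambda}\Big)_+^2\le\chi\le\Big(\sqrt{\bar\mu}-\sqrt{\overline{\lambda\beta}}\Big)_+^2 .\tag{3.2}$$
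*If $\overline{\lambda\beta}\le\bar\mu$, then $\chi=-\lim_j j^{-1}\log (K^j)_{00}$, and there is a vector $h$ with all $h_n\ge1$ and $Kh\le e^{-\chi}h$.*

**Proof.** If $\overline{\lambda\beta}>\bar\mu$, then $Z$ survives forever with positive probability, so $\chi=0$.

Let $\overline{\lambda\beta}\le\bar\mu$. By supermultiplicativity, $\chi_0=-\lim_j j^{-1}\log(K^j)_{00}$ exists and $(K^j)_{00}\le e^{-\chi_0j}$. We use the classical construction of a subinvariant vector [13]. For $0<x<e^{\chi_0}$ the vector
$$h^x_n=\sum_{j\ge0}x^j(K^j)_{n0}\Big/\sum_{j\ge0}x^j(K^j)_{00}$$
satisfies $h^x_0=1$ and $xKh^x\le h^x$. Let $h$ be its lower limit along a sequence $x\uparrow e^{\chi_0}$. Fatou's lemma gives $Kh\le e^{-\chi_0}h$, and the positivity of $K$ gives $0<h_n<\infty$.

From $n>k$ the process $Z$ reaches $k$ almost surely. It then stays there until the next integer time with probability at least $e^{-L}$. Since $Kh\le h$, optional stopping gives $h_n\ge e^{-L}h_k$. So we may rescale $h$ to have $h\ge\mathbf 1$. Now
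$$(K^j)_{00}\le(K^j\mathbf 1)_0\le h_0e^{-\chi_0j},$$
whence $\chi=\chi_0$.

Let $\overline{\lambda\beta}=\bar\mu$ and suppose $\chi>0$. Then $Z$ has a finite mean lifetime from every state, so the time $\sigma$ it takes to descend from $k+n$ to $k$ has finite mean. Wald's identity gives $n=\mathsf E\int_0^\sigma(\mu-\lambda\beta)\,dt\le L$, which is false for large $n$. Hence $\chi=0$.

Let $\overline{\lambda\beta}<\bar\mu$. Put $d=(\bar\mu/\overline{\lambda\beta})^{1/2}$ and $c(t)=\lambda\beta(d-1)+\mu(d^{-1}-1)$. Then $-\bar c$ is the right side of (3.2). For $f_n=d^n$ we have $Gf\le cf+C$. Thus the chain $Y(j)$ satisfies the geometric drift condition and is geometrically ergodic, and $\chi>0$ by (3.1).

Next, restrict $B$ to the states $n\ge k$ and conjugate it by $\operatorname{diag}(d^n)$. The result is $c(t)I$ plus the matrix $B$ of a queue without balking whose intensities $\lambda\beta d$ and $\mu/d$ have equal means. That queue has rate zero. Therefore $(K^j)_{kk}\ge e^{j\bar c-o(j)}$, which gives the upper bound in (3.2).

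Finally, let $\bar\lambda<\bar\mu$, and now take $d=(\bar\mu/\bar\lambda)^{1/2}$ and $f_n=d^n$. Then $Bf\le\big(\lambda(d-1)+\mu(d^{-1}-1)\big)f$. Integration over a period gives the lower bound. ∎

By (3.1), the $l_1$-distance between the laws of $Y(j)$ started from $0$ and from $1$ lies between $2(K^j)_{00}$ and $2(K^j\mathbf 1)_0$. So for $\overline{\lambda\beta}\le\bar\mu$ the number $\chi$ is also the exact rate of convergence of these distributions.

## 4. Closed systems for the probability of repair

**Nondecreasing profiles.** Let $\gamma_0(t)\ge0$ and $\delta(t)\ge0$ be bounded and 1-periodic. Consider the equation
$$-v_n'=(Gv)_n+(\delta v_n-\theta)(1-v_n),\quad n\ge0,\qquad \theta(t)=\lambda(t)v_1(t).\tag{4.1}$$
This is a lattice Fisher–KPP equation in reversed time, with an extra term that keeps $v_0$ at zero. We call a 1-periodic solution a *front* if $0=v_0\le v_1\le\cdots$ and $v_n(t)\to1$ as $n\to\infty$ for every $t$.

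Given a front, put
$$\gamma_n(t)=\gamma_0(t)+\delta(t)v_n(t),\qquad b(t)=\sum_nv_n(t)p_n(t).\tag{4.2}$$
The quadratic terms cancel in
$$v'+Gv-\Gamma v=\theta(\mathbf 1-v)-(\gamma_0+\delta)v .$$
Since $v_0=0$, the system (2.1) gives
$$r'=-\eta r+\gamma_0(1-r)+\delta b,\qquad b'=\theta(1-r-b)-(\gamma_0+\delta)b.\tag{4.3}$$
These are the Kolmogorov equations for the probabilities $(r,\,1-r-b,\,b)$ of a chain on $\{R,\mathrm I,\mathrm{II}\}$ with the transitions
$$R\xrightarrow{\ \eta\ }\mathrm I,\qquad \mathrm I\xrightarrow{\ \theta\ }\mathrm{II},\qquad \mathrm I\xrightarrow{\ \gamma_0\ }R,\qquad \mathrm{II}\xrightarrow{\ \gamma_0+\delta\ }R .\tag{4.4}$$

Repeat the computation with $\eta=0$, starting at time $s$ in state $n$. It shows that the next failure time has the same law as in (4.4) started from the distribution $(0,1-v_n(s),v_n(s))$. Every repair leads to $n=0$, which corresponds to the state $\mathrm I$. We obtain the following statement.

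**Proposition 1.** *For the profile (4.2), $r$ closes with the two equations (4.3). The process $1_{\{X(t)=R\}}$, $t\ge0$, has the same law as the indicator of $R$ for the chain (4.4) with initial distribution $(r(0),1-r(0)-b(0),b(0))$.*

Call a profile *admissible* for $(\gamma_0,\delta)$ if it starts with $\gamma_0(t)$, is nondecreasing in $n$, and tends to $\gamma_0(t)+\delta(t)$ as $n\to\infty$.

**Theorem 1.** *Under the standing assumptions, let $\bar\delta>0$. The following conditions are equivalent:*

1. *some admissible profile has finite order;*
2. *some admissible profile has order two;*
3. *equation (4.1) has a front;*
4. *$\bar\delta>\chi$.*

*The admissible profiles of order two are exactly the profiles (4.2). If $\lambda,\mu,\beta,\delta$ are constant and $\delta>\chi$, there is a front that does not depend on $t$.*

**Proof.** The profile (4.2) depends on $n$ because $\bar\delta>0$. So Proposition 1 gives $3\Rightarrow2$, and $2\Rightarrow1$ is trivial. It remains to prove $1\Rightarrow4$ and $4\Rightarrow3$, and to describe the profiles of order two.

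For any admissible profile, (M) shows that $S_n(s,t)$ is nonincreasing in $n$. By dominated convergence,
$$\lim_{n\to\infty}S_n(s,t)=\exp\Big(-\int_s^t(\gamma_0+\delta)\,du\Big).\tag{4.5}$$

***Proof of $1\Rightarrow4$.*** By Lemma 2 we may assume $\overline{\lambda\beta}<\bar\mu$. We may also assume $\gamma_0=0$.

*Step 1: comparison with two queues.* Fix an integer $j$. For $0\le s\le j$ put
$$\psi(s)=S(s,j),\qquad \phi(s)=S(s,j+1),\qquad u_n=\phi_n/\psi_n .$$
Both $\psi$ and $\phi$ solve (2.3), so
$$-u_n'=\lambda_n\frac{\psi_{n+1}}{\psi_n}(u_{n+1}-u_n)+\mu_n\frac{\psi_{n-1}}{\psi_n}(u_{n-1}-u_n).$$
This is the backward equation of a birth and death process with bounded rates. Its terminal value $u(j)=S(j,j+1)$ is nonincreasing in $n$, so $u(s)$ is nonincreasing by (M). As $\psi$ is also nonincreasing in $n$, the equation gives $-u'\ge Gu$.

For $m\le n$ put
$$F_{mn}=\phi_m-\psi_mu_n=\psi_m(u_m-u_n)\ge0 .$$
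Then $F_{nn}=0$ and $F_{mn}(j)\le1$. For $m<n$,
$$-F_{mn}'\le(G^{(m)}F)_{mn}+(G^{(n)}F)_{mn}-\gamma_mF_{mn},$$
where the superscript shows the index on which $G$ acts. Let $Y^1,Y^2$ be independent copies of $Y$ started at $m<n$, and let $\tau$ be their meeting time. Dynkin's formula yields
$$F_{mn}(0)\le\mathsf E\big[\mathcal D_j;\ \tau>j\big],\qquad \mathcal D_j=\exp\Big(-\int_0^j\gamma_{Y^1(t)}(t)\,dt\Big).\tag{4.6}$$

*Step 2: the right side decays strictly faster than $e^{-\chi j}$.* Take $h$ from Lemma 2 and put $H(m,n)=\sum_{i=m}^{n-1}h_i\ge1$. The coupling in (M) gives
$$\mathsf P\big(Y^1(j)\le i<Y^2(j),\ \tau>j\big)=\mathsf P_m(Y(j)\le i)-\mathsf P_n(Y(j)\le i).$$
Multiply by $h_i$, sum over $i$, and use (3.1):
$$\mathsf E\big[H(Y^1(j),Y^2(j));\ \tau>j\big]=\sum_{l=m}^{n-1}(K^jh)_l\le e^{-\chi j}H(m,n).\tag{4.7}$$

Choose $n_0$ with $\bar\gamma_{n_0}>0$. Consider the event that the only jumps in $[0,3]$ are the following:

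- in $[0,1]$, first $Y^2$ and then $Y^1$ makes $n_0$ steps up;
- in $[2,3]$, first $Y^1$ and then $Y^2$ makes $n_0$ steps down.

Its probability is at least some $c_0>0$ that does not depend on $(m,n)$. To see this, divide $[0,1]$ into two intervals with equal integrals of $\lambda\beta$, and $[2,3]$ into two intervals with equal integrals of $\mu$.

On this event $\tau>3$, the pair is back at $(m,n)$ at time $3$, and $\mathcal D_3\le e^{-\bar\gamma_{n_0}}$. Together with (4.7), this gives
$$\mathsf E\big[\mathcal D_3\,H(Y^1(3),Y^2(3));\ \tau>3\big]\le\big(e^{-3\chi}-c_0(1-e^{-\bar\gamma_{n_0}})\big)H(m,n)=e^{-3\chi_1}H(m,n)$$
for some $\chi_1>\chi$. Iterating this inequality in (4.6), we get
$$F_{mn}(0)\le C\,H(m,n)\,e^{-\chi_1j},\tag{4.8}$$
with $C$ independent of $j$.

*Step 3: use of finite order.* At $s=0$ the vector $W=\phi_0\psi-\psi_0\phi$ belongs to $V(0)$, and
$$0\le W_n=\psi_nF_{0n}(0)\le\psi_0F_{0n}(0).$$
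By (2.4) and (4.8), $\sup_nW_n\le C\psi_0e^{-\chi_1j}$.

Put $x_j=e^{\bar\delta j}S_0(0,j)$. By (4.5),
$$\lim_{n\to\infty}W_n=\psi_0\,e^{-\bar\delta(j+1)}\Big(\frac{x_{j+1}}{x_j}-1\Big).$$
Therefore $x_{j+1}/x_j\le1+Ce^{(\bar\delta-\chi_1)j}$. If $\bar\delta\le\chi$, the sequence $x_j$ is bounded. On the other hand, (2.2) with $q_n=\delta-\gamma_n$ gives
$$x_j=\mathsf E_0\exp\int_0^j\big(\delta(t)-\gamma_{Y(t)}(t)\big)\,dt\longrightarrow\infty .$$
Hence $\bar\delta>\chi$.

***Proof of $4\Rightarrow3$.***

*Step 1: finite systems.* For large $N$ set $v_0=0$ and $v_N=1$, and impose (4.1) for $1\le n<N$. It then holds for $n=0$ as well, by the choice of $\theta$. The differences $g_n=v_{n+1}-v_n$ satisfy
$$\begin{aligned}-g_n'&=(Bg)_n+\big(\theta+\delta(1-v_n-v_{n+1})\big)g_n,\qquad 0\le n\le N-2,\\ -g_{N-1}'&=\mu g_{N-2}+(\theta-\lambda_{N-1}-\delta v_{N-1})g_{N-1}.\end{aligned}\tag{4.9}$$
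Along any solution this is a linear system for $g$ with nonnegative off-diagonal coefficients. So the simplex $0\le v_1\le\dots\le v_{N-1}\le1$ is invariant as $t$ decreases. Brouwer's theorem, applied to the period map, gives a 1-periodic solution $v^N$ in this simplex. For constant coefficients we may take $v^N$ to be an equilibrium: use the periods $2^{-i}$ and let $i\to\infty$.

The functions $v_n^N$ are uniformly Lipschitz. Along a subsequence of $N$ they converge, uniformly in $t$ for each $n$, to a periodic solution $v$ of (4.1) with $0=v_0\le v_1\le\dots\le1$. We must show that $v_\infty=\lim_nv_n$ equals $1$.

Put $w=\mathbf 1-v$ and $w_\infty=1-v_\infty$. Then
$$-w_n'=(Gw)_n+(\theta-\delta v_n)w_n,\qquad -w_\infty'=(\theta-\delta v_\infty)w_\infty .\tag{4.10}$$
The second equation follows from the integral form of the first by dominated convergence. Suppose that $w_\infty\not\equiv0$. Then $w_\infty$ is strictly positive, and periodicity gives $\overline{\theta-\delta v_\infty}=0$. We derive a contradiction in each of two cases.

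*Step 2: the case $\overline{\lambda\beta}\le\bar\mu$.* The bounded positive function $u=w/w_\infty$ satisfies
$$-u_n'=(Gu)_n+\delta(v_\infty-v_n)u_n\ge(Gu)_n .$$
So for each $s$ the vector $u(s)$ is superharmonic for the recurrent chain $Y(s+j)$, and hence is constant in $n$. Since $v_0=0$, we get $v\equiv0$.

Fix $M$ and $\varepsilon>0$. For large $N$ in the subsequence, the coefficient $\theta+\delta(1-v_n-v_{n+1})$ in (4.9) is then at least $\delta-\varepsilon$ for all $n\le M$. Let $K_M$ be the one-period matrix of $Z$ killed on leaving $[0,M]$. Comparison in (4.9) gives
$$g^N_0(0)\ge e^{j(\bar\delta-\varepsilon)}(K_M^j)_{00}\,g^N_0(j),\qquad j\ge1 .$$
By periodicity $g_0^N(j)=g_0^N(0)$. This number is positive, because $\sum_ng_n^N=1$ and the coefficient linking each $g_n$ to $g_{n+1}$ has positive mean. Cancel it, and let $\varepsilon\to0$ and $M\to\infty$. We obtain $(K^j)_{00}\le e^{-j\bar\delta}$. By Lemma 2 this means $\chi\ge\bar\delta$, a contradiction.

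*Step 3: the case $\overline{\lambda\beta}>\bar\mu$.* Put $z=(\bar\mu/\overline{\lambda\beta})^{1/2}<1$. The function $\lambda\beta(z-1)+\mu(z^{-1}-1)$ has negative mean, and $\overline{\theta-\delta v_\infty}=0$. So we can fix $M\ge k$ such that, for all large $N$ in the subsequence, the function
$$c=\theta^N-\delta v_M^N+\lambda\beta(z-1)+\mu(z^{-1}-1)$$
has $\bar c<0$. Put
$$\rho(t)=\exp\int_0^t(\bar c-c)\,du,\qquad x_n=z^{M-n}(1-v_n^N)/\rho .$$
The function $\rho$ is periodic, and $\rho$ and $1/\rho$ are bounded uniformly in $N$.

The first equation in (4.10) also holds for $1-v_n^N$ with $n<N$. Since $v_n^N\ge v_M^N$ for $M<n<N$, it gives for these $n$
$$-x_n'\le\lambda\beta z\,(x_{n+1}-x_n)+\mu z^{-1}(x_{n-1}-x_n)+\bar c\,x_n .$$
On the boundary, $x_N=0$ and $x_M\le a:=\sup_t1/\rho(t)$. The functions $x_n-a$ satisfy the same inequality, so the maximum principle yields
$$\max_{M\le n\le N}(x_n(s)-a)_+\le e^{\bar c}\max_{M\le n\le N}(x_n(s+1)-a)_+ .$$
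By periodicity both sides vanish. Thus $1-v_n^N\le Cz^{n-M}$ uniformly in $N$. This implies $w_\infty=0$, a contradiction.

Hence $v$ is a front. It is independent of $t$ if the $v^N$ are.

***Profiles of order two.*** Let an admissible profile have order two. The vector $\sigma(s)=S(s,s+1)$ is periodic and Lipschitz in $s$, and nonincreasing in $n$. Its limit $\sigma_\infty$ is given by (4.5). The difference $\sigma_0(s)-\sigma_\infty$ is bounded away from zero, since $Y$ can stay at $0$ for a whole period and $\bar\delta>0$. Put
$$v_n=\frac{\sigma_0-\sigma_n}{\sigma_0-\sigma_\infty}.$$
Then $\mathbf 1$ and $v(s)$ form a basis of $V(s)$.

By Lemma 1, any Lipschitz curve $f(s)\in V(s)$ is a combination, with locally Lipschitz coefficients, of two solutions of (2.3) that span $V(s)$. Hence $f'+Gf-\Gamma f\in V(s)$.

For $f=\mathbf 1$ this says that the profile lies in $V(s)$. Its values at $n=0$ and as $n\to\infty$ then give (4.2). For $f=v$ it says that $v'+Gv-\Gamma v=a_1\mathbf 1+a_2v$. Taking $n=0$ gives $a_1=\theta$. Letting $n\to\infty$ in the integral form gives $a_1+a_2=-(\gamma_0+\delta)$. This is (4.1), so $v$ is a front. ∎

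The bounds (3.2) coincide when there is no balking, and we obtain an explicit criterion.

**Corollary 1.** *Let $\beta\equiv1$ and $\bar\delta>0$. An admissible profile of finite order exists if and only if $\bar\delta>\big(\sqrt{\bar\mu}-\sqrt{\bar\lambda}\big)_+^2$.*

**Other profiles.** For decreasing rates in a recurrent queue, no spread is large enough.

**Theorem 2.** *Let $\overline{\lambda\beta}\le\bar\mu$. A profile that is nonincreasing in $n$ has infinite order unless it does not depend on $n$.*

**Proof.** Subtract $\lim_n\gamma_n(t)$ from all the rates. Then $\sup_nS_n(0,j)=1$ for every $j$. If the profile depends on $n$, (2.2) gives $S_n(0,j)\to0$ as $j\to\infty$ for each $n$. This contradicts (2.4). ∎

For the ordinary $M/M/1$ queue the threshold of Theorem 1 holds for profiles of any shape.

**Theorem 3.** *Let $\beta\equiv1$, and let $\lambda<\mu$ and all $\gamma_n$ be independent of $t$. If the $\gamma_n$ are not all equal and the order is finite, then*
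$$\sup_n\gamma_n-\inf_n\gamma_n>(\sqrt\mu-\sqrt\lambda)^2 .$$
*Every larger value of the left side is attained by such a profile of order two.*

**Proof.** The last claim follows from Theorem 1 and (3.2).

Put $\alpha_\pm=(\sqrt\mu\pm\sqrt\lambda)^2$ and $\pi_n=(\lambda/\mu)^n$. We use the classical fact [14] that $-G$ is self-adjoint in $l_2(\pi)$ with spectrum $\{0\}\cup[\alpha_-,\alpha_+]$, and that its only eigenvectors are the constants.

The space $V(0)\subset l_\infty\subset l_2(\pi)$ is invariant under the self-adjoint operator $\Gamma-G$, and its dimension is finite and at least two. Let $\xi$ be the largest eigenvalue of $\Gamma-G$ on this space, and let $f$ be a corresponding eigenvector. Note that $f$ is bounded. Since $V(0)$ contains a nonzero vector orthogonal to $\mathbf 1$, Rayleigh quotients give
$$\alpha_-+\inf_n\gamma_n<\xi<\alpha_++\sup_n\gamma_n .$$
So we can write $\xi=\nu+a$ with $\nu\in[\alpha_-,\alpha_+]$ and $\inf_n\gamma_n<a<\sup_n\gamma_n$. For $n\ge1$ the eigenvalue equation reads
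$$\mu f_{n-1}-(\lambda+\mu-\nu)f_n+\lambda f_{n+1}=(\gamma_n-a)f_n .$$

We have $|\lambda+\mu-\nu|\le2\sqrt{\lambda\mu}$. Hence the left side is the $(n-1)$-th coordinate of $\mu(I-\zeta U)(I-\zeta^*U)f$. Here $U$ is the left shift, and $\zeta,\zeta^*$ are complex conjugate numbers of modulus $\sqrt{\lambda/\mu}$. Since $U$ has norm one in $l_\infty$,
$$\alpha_-\|f\|_\infty=\mu(1-|\zeta|)^2\|f\|_\infty\le\sup_n|\gamma_n-a|\,\|f\|_\infty<\big(\sup_n\gamma_n-\inf_n\gamma_n\big)\|f\|_\infty .\qquad∎$$

With balking, the monotonicity assumption in Theorem 1 cannot be omitted.

**Proposition 2.** *Let $k=1$, and let $\lambda,\mu,\beta$ be constants with $0<\lambda\beta<\mu<\lambda(1-\beta)$. Then $\chi>0$, but there are time-independent profiles of order two with $\sup_n\gamma_n-\inf_n\gamma_n$ arbitrarily small.*

**Proof.** Lemma 2 gives $\chi>0$. Suppose that a bounded nonconstant sequence $x$ satisfies
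$$(Gx)_n=x_n^2-cx_n,\qquad n\ge0,$$
for some $c$. Take $\gamma_n=x_n+\mathrm{const}\ge0$. The span of $\mathbf 1$ and $x$ is then invariant under $\Gamma-G$, so the order is two. It remains to find arbitrarily small solutions $x$.

Take $c=(1-z)(\lambda\beta-\mu/z)$, with $z$ near $z_0=-\mu/(\lambda(1-\beta))\in(-1,0)$. For $n\ge1$ the equation defines a quadratic (Hénon) map $(x_{n-1},x_n)\mapsto(x_n,x_{n+1})$. Its multipliers at the origin are $z$ and $\mu/(\lambda\beta z)$, so the origin is a saddle. The local stable manifold is a graph $x_1=zx_0+O(x_0^2)$ that depends continuously on $z$, with the error uniform near $z_0$. Orbits on it tend to zero and satisfy $\sup_n|x_n|=O(|x_0|)$.

On this manifold the remaining equation $\lambda(x_1-x_0)=x_0^2-cx_0$, divided by $x_0\ne0$, becomes
$$(1-z)\big(\lambda\beta-\lambda-\mu/z\big)+O(x_0)=0 .$$
The first term changes sign at $z_0$. So for every small $x_0\neq0$ there is a root $z$. ∎

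**Remark.** For constant $\lambda,\mu,\beta$, every finite order $m$ occurs. This follows by a continuation argument of anti-integrable type [15]. Consider in $l_\infty$ the equation
$$\prod_{i=1}^m\big(\operatorname{diag}(x)-\varepsilon G-iI\big)\mathbf 1=0 .$$
At $\varepsilon=0$ it has the solution $x_n=\min(n+1,m)$, where the derivative in $x$ is an invertible diagonal operator. The implicit function theorem gives a nearby solution for small $\varepsilon>0$, and the profile $\gamma_n=x_n/\varepsilon$ has order at most $m$. The vectors $(\operatorname{diag}(x)-\varepsilon G)^i\mathbf 1$, $0\le i<m$, are independent at $\varepsilon=0$ and hence for small $\varepsilon$. So the order is exactly $m$.

**Remark.** Theorem 1 does not assert that every profile above the threshold has finite order, or that the front is unique. Nonperiodic arrival and service intensities are not covered.

## 5. Perturbation bounds

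The profiles (4.2) are special, so we check that the reduction survives small errors. Let $X(t)$ have such a profile. Let $\tilde X(t)$ be any Markov chain on the same states whose transposed intensity matrix satisfies $\|\tilde A(t)-A(t)\|\le\varepsilon$ in $l_1$. We assume neither periodicity nor ergodicity of $\tilde X$.

Let $\Lambda(t)$ be the map
$$\mathbf p\mapsto\Big(r,\ \sum_n(1-v_n)p_n,\ \sum_nv_np_n\Big)^T .$$
It preserves the sum of the coordinates and has norm one. Let $Q(t)$ be the transposed intensity matrix of (4.4). The computation leading to (4.3) shows that $\Lambda'+\Lambda A=Q\Lambda$. Hence $y=\Lambda(\tilde{\mathbf p}-\mathbf p)$ satisfies
$$y'=Qy+\Lambda(\tilde A-A)\tilde{\mathbf p}.$$
The last term has zero sum and norm at most $\varepsilon$.

For a three-state chain with intensities $q_{ij}$, the logarithmic norm on vectors with zero sum is given by Dobrushin's formula
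$$-\min_{i\ne j}\big(q_{ij}+q_{ji}+\min(q_{il},q_{jl})\big),$$
where $l$ is the third state. For (4.4) this equals $-\kappa(t)$, where
$$\kappa(t)=\gamma_0(t)+\min\big(\eta(t),\theta(t),\delta(t)\big).$$
Since $\|y(0)\|\le2$ and $|\tilde r-r|\le\|y\|/2$, we arrive at the following bound.

**Theorem 4.** *For a profile (4.2), any perturbation as above and any initial distributions of $X$ and $\tilde X$,*
$$|\tilde r(t)-r(t)|\le e^{-\int_0^t\kappa(u)\,du}+\frac\varepsilon2\int_0^te^{-\int_s^t\kappa(u)\,du}\,ds .$$

Theorems 1 and 4 of [1] bound the whole vector of probabilities with the exponent $\inf_n\gamma_n=\gamma_0$. Theorem 4 above concerns only $r$, but it remains useful when an idle server never fails.

## 6. Numerical Examples

As in [1], we take $k=100$ and $\beta=0.7$. The first two examples use the arrival and service intensities of that paper.

**Example 1.** Let $\lambda(t)=10+10\sin2\pi t$ and $\mu(t)=2+\cos2\pi t$. Here $\overline{\lambda\beta}=7>\bar\mu=2$, so $\chi=0$. Every spread with positive mean, however small, is realized by a nondecreasing profile of order two.

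**Example 2.** Let $\lambda(t)=1+\sin2\pi t$ and $\mu(t)=5+\cos2\pi t$. By (3.2), $1.52<\chi<1.96$.

- The profile used in [1] has $\gamma_0(t)=2+0.5\cos2\pi t$ and $\gamma_n=0$ for $n\ge1$. By Theorem 2 it has infinite order.
- Every nondecreasing profile with $0<\bar\delta\le1.52$ has infinite order, by Theorem 1.
- Some profile that rises from $\gamma_0=0$ to the limit $2+0.5\cos2\pi t$ has order two, again by Theorem 1.

**Example 3.** Take the constant intensities $\lambda=1$, $\mu=5$, $\eta=3$, with $\gamma_0=0$ and $\delta=4$. By Theorem 1 there is a time-independent front. For $\gamma_n=4v_n$, equation (4.1) becomes
$$\gamma_1=4\theta,\qquad \lambda_n(\gamma_{n+1}-\gamma_n)=5(\gamma_n-\gamma_{n-1})+(\gamma_n-\theta)(\gamma_n-4),\quad n\ge1 .$$
By Proposition 1, the time from a repair to the next failure is exactly a sum of two independent exponential variables with parameters $\theta$ and $4$.

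The following values are a numerical illustration and are not used in the proofs. For $\theta=0.086$ the sequence turns downward before reaching $4$, and for $\theta=0.087$ it passes $4$. Shooting between these values gives $\theta\approx0.08644$ and
$$(\gamma_0,\gamma_1,\gamma_2,\dots)\approx(0,\ 0.35,\ 1.13,\ 2.04,\ 2.80,\ 3.31,\ 3.61,\ \dots).$$
From (4.3), $r(t)$ tends to approximately $0.0274$, with characteristic exponents approximately $-3.543\pm0.225i$. Theorem 4 gives
$$\limsup_{t\to\infty}|\tilde r(t)-r(t)|\le\frac{\varepsilon}{2\theta}\approx5.8\,\varepsilon .$$
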